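\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Three marginal optimal transport: necessity of the signature condition and solutions of fractional dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal transport with three marginals in $\R^n$ and a $C^3$ surplus with invertible mixed Hessians. Pass showed that solutions are $n$-rectifiable when a certain symmetric matrix is positive definite. We prove a converse. If this matrix has a negative eigenvalue at a single point, then for every $\eps>0$ there are singular marginals whose unique solution has Hausdorff dimension at least $n+\frac15-\eps$. There are also smooth densities for which the support of every solution has at least this dimension.

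When $n=1$ and an explicit one-form built from the surplus is a contact form, we also show that the support of every solution has dimension at most $\frac32$. If both hypotheses hold, the maximal dimension of solutions lies between $\frac65$ and $\frac32$, and so is not an integer. We give applications to multi-agent matching and to the pairwise squared distance on hyperbolic space.
\end{abstract}

\section{Introduction}

A multi-marginal optimal transport problem asks how several distributions of mass should be coupled in order to generate the largest total surplus. One of the first things one would like to know about a solution is its dimension. For two marginals in $\R^n$ and a non-degenerate surplus it is at most $n$ \cite{MPW}. For three marginals it can be larger, and the purpose of this paper is to determine when this happens.

Let $M_1,M_2,M_3\subseteq\R^n$ be connected open sets, let $M=M_1\times M_2\times M_3$, and let $b:M\to\R$ be a surplus function. Given compactly supported probability measures $\mu_i$ on $M_i$, we wish to maximize
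\begin{equation}\tag{MK}\label{MK}
\int_M b(x_1,x_2,x_3)\,d\gamma
\end{equation}
over the measures $\gamma$ with marginals $\mu_i$. We write $\mathcal D(b)$ for the supremum of the Hausdorff dimension of $\spt\gamma$, taken over all marginals and all solutions.

The upper bound for $\mathcal D(b)$ from which we start is due to Pass \cite{P}. Suppose that the mixed Hessians $D^2_{x_ix_j}b$, $i\ne j$, are invertible, and set
\begin{equation}\label{S}
S=D^2_{x_2x_3}b\,[D^2_{x_1x_3}b]^{-1}\,D^2_{x_1x_2}b .
\end{equation}
If $S+S^T$ is non-singular with $k_-$ negative eigenvalues, then $\mathcal D(b)\le n+k_-$. In particular, solutions are $n$-rectifiable under the \emph{signature condition} $S+S^T>0$. This is the first ingredient in Pass's proof of uniqueness and purity for the hedonic surpluses
\begin{equation}\label{hp}
b(x_1,x_2,x_3)=\sup_{z\in Z}\sum_{i=1}^3f_i(x_i,z),\qquad Z\subseteq\R^n,
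\end{equation}
of Carlier and Ekeland \cite{CE}; see \cite{PH}. For these, $S$ is symmetric and positive definite. The signature condition also holds for the surplus of Gangbo and \'Swi\c{e}ch \cite{GS}, and for the non-hedonic example of \cite[Section 5.3]{PH}.

In the other direction, what is available is a collection of examples. Solutions spread over submanifolds of dimension greater than $n$ are known for the determinant \cite{CN} and for functions of $x_1+x_2+x_3$ \cite{P}. Di Marino, Gerolin and Nenna \cite{DGN} found fractal optimal maps, among many other solutions, for the repulsive harmonic cost. Gladkov, Kolesnikov and Zimin \cite{GKZ} found the Sierpi\'nski tetrahedron in a related problem, where the two dimensional marginals are prescribed. All of these exploit the algebraic form of the surplus. There is a good reason for that: to support a solution on a submanifold of dimension greater than $n$, one must write $b$ on it as a sum of three functions of only $n$ variables each, and this is an overdetermined problem. One might therefore expect a typical surplus to have only $n$-dimensional solutions, whatever its signature.

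Our main result, Theorem \ref{main}, shows that this is false. For \emph{every} $C^3$ surplus with invertible mixed Hessians, a negative eigenvalue of $S+S^T$ at one point forces $\mathcal D(b)\ge n+\frac15$. When $S+S^T$ is non-singular, we obtain
\[
n+\frac{k_-}{10}\ \le\ \mathcal D(b)\ \le\ n+k_- .
\]
Among such surpluses, then, the signature condition is necessary and sufficient for all solutions to be at most $n$-dimensional. On the line this gives a converse, for any number of marginals, to the classical monotone coupling theorem (Corollary \ref{line}).

The solutions we construct are unique, they are graphs of homeomorphisms over each variable, and they live on Cantor sets. Their marginals are singular, although of dimension as close to $n$ as we like. We also produce $C^\infty$ densities for which the same Cantor set lies in the support of every solution; in that case the Cantor set itself carries no mass.

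Fractals cannot be avoided here. When $n=1$, we attach to $b$ a one-form $\alpha$, which is integrable if $b$ or $-b$ is of the form \eqref{hp}. If instead $\alpha$ is a contact form, Theorem \ref{upper} shows that $\mathcal D(b)\le\frac32$. Thus, for instance,
\[
\tfrac65\le\mathcal D(b)\le\tfrac32\qquad\text{for}\qquad b=-x_1^2x_2-x_1x_3-x_2x_3\quad\text{on }(0,1)^3 .
\]
We do not determine the exact value.

The proof of the main theorem has two ingredients. The first is a distribution of subspaces, of dimension greater than $n$, along which $b$ splits into functions of the separate variables up to second order. This distribution need not be integrable, but one can still move along it. Doing so at all scales produces a Cantor set and a triple of potentials, which satisfy the dual inequality at scale $\delta$ up to an error of order $\delta^3$. Cantor sets tangent to non-integrable distributions appear in the work of Balogh \cite{Ba}, but our problem has the additional difficulty that the dual inequality must hold for all triples obtained by \emph{mixing} coordinates of different points.

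The second ingredient deals with this. A mixed triple at distance $\eta$ from the distribution gains $\eta^2$ in the dual inequality, so the error is harmless provided $\eta\gg\delta^{3/2}$. We arrange this by choosing the digits of the Cantor set with Behrend's construction of progression-free sets \cite{Be}, used much as in \cite{RS}, and by following each digit with a check digit. The check digit for scale $\delta$ is not needed until scale $\delta^{3/2}$. Between these two scales the set can be thicker than its projections, and this is the source of the extra dimension.

Section 2 fixes the assumptions and recalls the results we need. The Cantor set is built in Section 3, and the main theorem is proved in Section 4. Section 5 contains the upper bound on the line, and Section 6 contains examples and applications.

\section{Preliminaries}

\subsection{Definitions and assumptions on $b$}

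We write $B_{ij}=D^2_{x_ix_j}b$, so that $B_{ji}=B_{ij}^T$. When $n=1$ we write $b_i$ and $b_{ij}$ for partial derivatives. Our standing assumption is
\begin{description}
\item[H1] $b\in C^3(M)$, and $B_{ij}(x)$ is invertible for all $x\in M$ and all $i\neq j$.
\end{description}
The matrix $S$ in \eqref{S} represents a bilinear form on the tangent space to $M_2$. Let $k(x)$ be the largest dimension of a subspace on which this form is \emph{symmetric and negative definite}. Let $k_-(x)$ be the number of negative eigenvalues of $S+S^T$. A skew form always has an isotropic subspace of at least half the dimension, so
\begin{equation}\label{kk}
\lceil k_-(x)/2\rceil\le k(x)\le k_-(x).
\end{equation}
Note that $k_-$ is lower semicontinuous. Some of our results use one of the following additional hypotheses.
\begin{description}
\item[H2] $S+S^T$ is non-singular on $M$. In this case $k_-$ is constant.
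\item[H3] $n=1$, and the one-form
\[
\alpha=\frac{dx_1}{b_{23}}+\frac{dx_2}{b_{13}}+\frac{dx_3}{b_{12}}
\]
satisfies $\alpha\wedge d\alpha\neq0$ at every point of $M$.
\end{description}
When $n=1$, \textbf{H2} follows from \textbf{H1}, and $k=k_-=1$ exactly when $b_{12}b_{13}b_{23}<0$.

\subsection{Duality and monotonicity}

Suppose that $u_i$ are bounded Borel functions, defined on sets of full $\mu_i$ measure, and that $\sum_iu_i(x_i)\ge b(x)$. If some coupling of the $\mu_i$ is concentrated on the set where equality holds, then the solutions of \eqref{MK} are precisely the couplings concentrated on that set.

Conversely, when the marginals live on compact sets $Q_i$, such potentials exist. They may be chosen \emph{conjugate}, meaning that
\[
u_i(x_i)=\max_{x_j\in Q_j,\ j\ne i}\Big[b(x)-\sum_{j\ne i}u_j(x_j)\Big];
\]
see \cite[Theorem 2.1]{P1}.

A set $\Gamma\subseteq M$ is \emph{monotone} if, for any $x,y\in\Gamma$, exchanging some of the coordinates of $x$ and $y$ does not increase $b(x)+b(y)$. In matching terms, no two teams gain by trading members. The support of any solution is monotone, for any number of marginals \cite[Lemma 2.2]{P}.

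\subsection{The signature bound}

The following is Theorem 2.3 together with Lemma 4.2 in the arXiv version of \cite{P}.

\begin{theorem}[Pass]\label{pass}
Assume \textbf{H1} and \textbf{H2}. The support of any solution of \eqref{MK} is locally contained in a Lipschitz submanifold of dimension $n+k_-$.
\end{theorem}

\section{Construction of the Cantor set}

Throughout this section we assume \textbf{H1}, we fix an integer $k\ge1$, and we suppose that $k(x)\ge k$ on a non-empty open set $O\subseteq M$. We use the maximum norm on vectors.

\subsection{A normal form}

Call three maps $\pi_1,\pi_2,\pi_3:\R^{n+k}\to\R^n$ a \emph{standard triple} if they form a direct sum of blocks of the following types:
\begin{enumerate}
\item[(I)] the maps $\R^2\to\R$ sending $(r,s)$ to $s$, $r$ and $r-s$ respectively;
\item[(II)] the maps $\R^3\to\R^2$ which delete the first, second and third coordinate respectively;
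\item[(III)] three copies of the identity $\R\to\R$.
\end{enumerate}
There are then exactly $k$ blocks of types (I) and (II). The map $\pi=(\pi_1,\pi_2,\pi_3):\R^{n+k}\to\R^{3n}$ is injective and has integer entries.

\begin{lemma}\label{normal}
There are a non-empty open set $O'\subseteq O$, a standard triple $\pi$, and $C^1$ matrix valued functions $H$ and $T=\operatorname{diag}(T_1,T_2,T_3)$ on $O'$ with the following properties. The $T_i$ are invertible $n\times n$ matrices. The matrix $H$ is symmetric and positive semi-definite, with off-diagonal blocks $H_{ij}=-B_{ij}$. Finally,
\[
\ker H(x)=T(x)\,\pi(\R^{n+k}).
\]
\end{lemma}

\begin{proof}
We first work at one point of $O$. After linear changes of $x_1$ and $x_3$, we may assume that $B_{12}=B_{13}=I$ and $B_{23}=S$. Let $K$ be a $k$-dimensional subspace on which $S$ is symmetric and negative definite. Using the decomposition $K\oplus K^\perp$, let $G$ be the symmetric matrix which has the same first block column as $-S$, and whose lower right block is a large multiple of the identity. Then $G$ is positive definite and $G+S$ has rank $n-k$. Write
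\[
-(G+S)=L_2^TL_3,
\]
where $L_2$ and $L_3$ are $(n-k)\times n$ matrices of rank $n-k$. Replacing them by $\tau L_2$ and $\tau^{-1}L_3$ with $\tau$ large, we may assume that $L_2-L_3$ also has rank $n-k$. Define $H$ by
\[
y^THy=\|G^{-1/2}y_1-G^{1/2}(y_2+y_3)\|^2+\|L_2y_2+L_3y_3\|^2,
\]
where $\|\cdot\|$ is the Euclidean norm. Then $H_{12}=H_{13}=-I$ and $H_{23}=G+L_2^TL_3=-S$, as required. The kernel
\[
V=\{y:\ y_1=G(y_2+y_3),\ L_2y_2+L_3y_3=0\}
\]
has dimension $n+k$. The subspaces $F_i=V\cap\{y_i=0\}$ are isomorphic to the kernels of $L_2-L_3$, $L_3$ and $L_2$ respectively, so each has dimension $k$. Any two of them meet only at $0$.

Take a basis $e_a+f_a$, $1\le a\le p$, of $F_3\cap(F_1\oplus F_2)$, with $e_a\in F_1$ and $f_a\in F_2$. The $e_a$ are independent because $F_3\cap F_2=\{0\}$, and similarly for the $f_a$. Extend these three families, by vectors $e_a,f_a,g_a$ with $p<a\le k$, to bases of $F_1$, $F_2$ and $F_3$. The vectors $e_a,f_a,g_a$ are independent, and we extend them to a basis of $V$. In this basis $F_i=\ker\pi_i$ for a standard triple with $p$ blocks of type (I). The map $y\mapsto y_i$ on $V$ has the same kernel as $\pi_i$, so it equals $T_i\pi_i$ with $T_i$ invertible.

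It remains to make these choices in a $C^1$ way. The conditions on $(p,H,T)$ are semialgebraic in $(B_{12},B_{13},B_{23})$. By definable choice and $C^1$ cell decomposition \cite[Chapters 6 and 7]{vdD}, the set of admissible triples $(B_{12},B_{13},B_{23})$ is a finite union of $C^1$ submanifolds, on each of which $p$ can be chosen constant and $H,T$ can be chosen $C^1$. Their preimages under the $C^1$ map $x\mapsto(B_{12},B_{13},B_{23})$ are locally closed and cover $O$. Hence one of these preimages contains a non-empty open set $O'$.
\end{proof}

\subsection{The digits}

Fix an integer matrix $\Lambda$ whose kernel is $\pi(\R^{n+k})$. For $a_1,a_2,a_3\in\R^{n+k}$, set
\[
\sigma(a_1,a_2,a_3)=\Lambda(\pi_1a_1,\pi_2a_2,\pi_3a_3).
\]
Thus $\sigma$ is linear, and it vanishes exactly when there is a $\xi$ with $\pi_i\xi=\pi_ia_i$ for all $i$. Fix an integer $\Lambda_0\ge2$ such that $|\sigma(a_1,a_2,a_3)|\le\Lambda_0\max_i|a_i|$.

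On each block of type (I) or (II), let $\lambda$ be the sum of the coordinates, and let $\lambda'$ be this sum plus the last coordinate. Let $U\subset\R^{n+k}$ be the common kernel of the $k$ forms $\lambda$, and let $U'$ be that of the forms $\lambda'$. The following facts are checked block by block.
\begin{itemize}
\item $\dim U=\dim U'=n$ and $\dim(U\cap U')=n-k$.
\item Each $\pi_i$ is injective on $U$ and on $U'$.
\item There are quadratic forms $q_i$ with integer coefficients such that $\sum_iq_i(\pi_i\xi)$ is non-negative and vanishes exactly on $U$. The same is true for $U'$.
\end{itemize}
For the last assertion, add the squares of the forms $\lambda$, or of the forms $\lambda'$. On a block of type (II), each quadratic monomial omits a coordinate. On a block of type (I), use $2rs=r^2+s^2-(r-s)^2$.

The next lemma is Behrend's argument \cite{Be}, with the level sets of the $q_i$ in place of spheres.

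\begin{lemma}\label{behrend}
Let $0<\eps<1$. There are arbitrarily large integers $N$, and sets $\mathcal A\subset U$ and $\mathcal A'\subset U'$ of integer vectors of norm at most $N$, with $|\mathcal A|,|\mathcal A'|\ge N^{n-\eps}$ and the following property. If $a_1,a_2,a_3$ all lie in $\mathcal A$, or all lie in $\mathcal A'$, and $\sigma(a_1,a_2,a_3)=0$, then $a_1=a_2=a_3$.
\end{lemma}

\begin{proof}
Let $N=R^L$. Consider the vectors $a=\sum_{l=0}^{L-1}R^la^{(l)}$, where $a^{(l)}\in U\cap\Z^{n+k}$ and $|a^{(l)}|\le R/(2\Lambda_0)$. They are distinct and have norm at most $N$. There are at least $(cR^n)^L$ of them, with $c>0$ independent of $R$ and $L$. The three integers $\sum_lq_i(\pi_ia^{(l)})$, $i=1,2,3$, take at most $(CLR^2)^3$ joint values. Let $\mathcal A$ be a largest set on which all three are constant. Choosing first $R$ and then $L$ large gives $|\mathcal A|\ge N^{n-\eps}$.

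Suppose that $a_i\in\mathcal A$ and $\sigma(a_1,a_2,a_3)=0$. The integer vectors $\sigma(a_1^{(l)},a_2^{(l)},a_3^{(l)})$ have norm less than $R$, so they all vanish. There are therefore $\xi^{(l)}$ with $\pi_i\xi^{(l)}=\pi_ia_i^{(l)}$ for all $i$. Then
\[
\sum_l\sum_iq_i(\pi_i\xi^{(l)})=\sum_i\sum_lq_i(\pi_ia_i^{(l)})=\sum_i\sum_lq_i(\pi_ia_1^{(l)})=0 .
\]
It follows that $\xi^{(l)}\in U$ for every $l$. As $\pi_i$ is injective on $U$, we get $a_i^{(l)}=\xi^{(l)}$ for each $i$. The proof for $U'$ is identical, and the same $R$ and $L$ can be used for both.
\end{proof}

Our alphabet is $\mathcal C=\mathcal A\times\mathcal A'$, and our base is $\beta=8\Lambda_0N+1$. If $e_t,e_{t+1},\dots$ are integer vectors of norm at most $4\Lambda_0N$ and $e_t\ne0$, then
\begin{equation}\label{carry}
\Big|\sum_{r\ge t}\beta^{-r}e_r\Big|\ge\tfrac12\beta^{-t}.
\end{equation}

Let $\theta\in\{\frac32,2\}$ and $J\in\N$. A \emph{$(\theta,J)$-schedule} is a pair of increasing sequences of integers $(s_j)_{j\ge0}$ and $(t_j)_{j\ge0}$, which partition the integers $t\ge s_0$ and satisfy
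\begin{equation}\label{schedule}
s_j<t_j\le\theta s_j-J\qquad\text{for all }j.
\end{equation}
In particular $s_0>J$. Given a schedule, a word $\omega=((a_j,a_j'))_{j\ge0}\in\mathcal C^{\N}$ determines digits $\xi_t(\omega)$, $t\ge s_0$, by
\[
\xi_{s_j}(\omega)=a_j+a_j',\qquad \xi_{t_j}(\omega)=a_j' .
\]
We think of $\xi_{t_j}$ as the check digit for $\xi_{s_j}$. Words which agree in all letters of index less than $j$ have the same digits at all positions $t<s_j$.

\subsection{The set and its potentials}

Fix a closed product of balls $W\subset O'$, with center $x^*$. Given $\omega$, start at $x^*$ and, for $t=s_0,s_0+1,\dots$ in turn, follow the flow of
\[
\dot x=\beta^{-t}\,T(x)\,\pi\,\xi_t(\omega)
\]
for one unit of time. From now on, the positive constants $c,C$ and the constants in $O(\cdot)$ may depend on $b$, $H$, $T$, $W$ and $N$, but not on $J$ or on the schedule. We always take $J$ large in terms of these constants.

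The path has length $O(\beta^{-J})$. It therefore stays near $x^*$ and converges to a point $P(\omega)=(P_1(\omega),P_2(\omega),P_3(\omega))$. Define
\[
v_i(\omega)=\tfrac13b(x^*)+\int D_{x_i}b\cdot dx_i ,
\]
where the integral is taken along the path. The functions $P$ and $v_i$ are continuous on $\mathcal C^{\N}$, and
\begin{equation}\label{equality}
\sum_iv_i(\omega)=b(P(\omega)).
\end{equation}
Let $A_i=B_{ii}+H_{ii}$. These matrices are symmetric and $C^1$, and
\[
D^2b=\operatorname{diag}(A_1,A_2,A_3)-H .
\]

\begin{lemma}\label{taylor}
Let $z$ be the point reached by the path just before step $t$, and let $v_i^0$ be the value of $v_i$ accumulated up to that moment. Set $\delta=\beta^{-t}$ and $h=P(\omega)-z$. Then $h=O(\delta)$, and
\begin{align}
h&=T(z)\,\pi\sum_{r\ge t}\beta^{-r}\xi_r(\omega)+O(\delta^2),\label{pos}\\
v_i(\omega)&=v_i^0+D_{x_i}b(z)\cdot h_i+\tfrac12h_i^TA_i(z)h_i+O(\delta^3).\label{val}
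\end{align}
\end{lemma}

\begin{proof}
The remainder of the path has length $O(\delta)$, and $T(x)=T(z)+O(\delta)$ on it. This gives \eqref{pos}. Along the path we have $H(x)\dot x=0$, so the derivative of $D_{x_i}b$ is $A_i(x)\dot x_i$. Hence
\[
D_{x_i}b(x)=D_{x_i}b(z)+A_i(z)(x_i-z_i)+O(\delta^2)
\]
on the remainder of the path. Now integrate against $dx_i$. Since $A_i(z)$ is symmetric, the middle term contributes exactly $\frac12h_i^TA_i(z)h_i$.
\end{proof}

\begin{lemma}\label{separation}
Let $\omega\ne\omega'$, and let $j$ be the index of the first letter in which they differ.
\begin{enumerate}
\item If $t$ is the first position with $\xi_t(\omega)\ne\xi_t(\omega')$, then $|P(\omega)-P(\omega')|\ge c\beta^{-t}$. Moreover, $P(\omega)-P(\omega')$ makes an angle $O(\beta^{-J})$ with $\ker H(x^*)$.
\item For each $i$, there is a first position $t$ with $\pi_i\xi_t(\omega)\ne\pi_i\xi_t(\omega')$. It satisfies $t\le t_j$, and $|P_i(\omega)-P_i(\omega')|\ge c\beta^{-t}$.
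\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, apply \eqref{pos} at step $t$ to both words, and use \eqref{carry}. The difference $P(\omega)-P(\omega')$ is a vector of $\ker H(z)$ of norm at least $c\beta^{-t}$, plus an error $O(\beta^{-2t})$. Both claims follow, because $t>J$ and $|z-x^*|=O(\beta^{-J})$.

For the second part, recall that $\pi_i$ is injective on $U$ and on $U'$. The vectors $\pi_i\xi_{s_j}$ and $\pi_i\xi_{t_j}$ therefore determine the $j$-th letter, and so $s_j\le t\le t_j$. Applying \eqref{pos} at step $s_j$, together with \eqref{carry}, gives
\[
|P_i(\omega)-P_i(\omega')|\ge c\beta^{-t}-C\beta^{-2s_j}.
\]
The error is absorbed because $t\le t_j\le2s_j-J$.
\end{proof}

We now come to the key inequality.

\begin{proposition}\label{key}
Use a $(\frac32,J)$-schedule. Let $\omega^1,\omega^2,\omega^3$ be words which are not all equal, and let $j$ be the first index at which their letters are not all equal. Then
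\[
\sum_{i=1}^3v_i(\omega^i)-b\big(P_1(\omega^1),P_2(\omega^2),P_3(\omega^3)\big)\ \ge\ c\,\beta^{-2t_j}.
\]
\end{proposition}

\begin{proof}
The three paths coincide until step $s_j$. Let $z$ be their common point at that moment, and let $\delta=\beta^{-s_j}$. Set
\[
y=\big(P_1(\omega^1),P_2(\omega^2),P_3(\omega^3)\big),\qquad h=y-z .
\]
Add the three expansions \eqref{val}, use $\sum_iv_i^0=b(z)$, and subtract the Taylor expansion of $b$ at $z$. The result is
\[
\sum_iv_i(\omega^i)-b(y)=\tfrac12h^TH(z)h+O(\delta^3).
\]
By \eqref{pos}, we have $h=T(z)\zeta+O(\delta^2)$, where
\[
\zeta_i=\pi_i\sum_{r\ge s_j}\beta^{-r}\xi_r(\omega^i)=O(\delta).
\]
The positive semi-definite matrix $T^THT$ is continuous on $W$, and its kernel is $\ker\Lambda$ at every point. Therefore
\[
\sum_iv_i(\omega^i)-b(y)\ge c|\Lambda\zeta|^2-C\delta^3 .
\]
Now
\[
\Lambda\zeta=\sum_{r\ge s_j}\beta^{-r}\sigma_r,\qquad\text{where}\quad \sigma_r=\sigma\big(\xi_r(\omega^1),\xi_r(\omega^2),\xi_r(\omega^3)\big).
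\]
We claim that $\sigma_{s_j}$ and $\sigma_{t_j}$ do not both vanish. If $\sigma_{t_j}=0$, Lemma \ref{behrend} shows that the three $j$-th letters have the same component in $\mathcal A'$. If also $\sigma_{s_j}=0$, then by linearity $\sigma$ vanishes on their components in $\mathcal A$, and these are equal as well. This contradicts the choice of $j$.

By \eqref{carry}, $|\Lambda\zeta|\ge\frac12\beta^{-t_j}$. Finally, \eqref{schedule} gives $\delta^3\le\beta^{-2J}\beta^{-2t_j}$, so the error is absorbed when $J$ is large.
\end{proof}

\subsection{Estimates on the mass of small sets}

We set aside one letter $\star\in\mathcal C$ for later use, and put $\mathcal C_0=\mathcal C\setminus\{\star\}$. Let
\[
\Gamma=P(\mathcal C_0^{\N}).
\]
By Lemma \ref{separation}, $\Gamma$ is a Cantor set on which each coordinate projection is injective. Let $\gamma$ be the image under $P$ of the uniform product measure on $\mathcal C_0^{\N}$, and let $\mu_i$ be its marginals. Denote by
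\[
e(t)=\#\{j:\ s_j\le t<t_j\}
\]
the number of letters which are still awaiting their check digit at position $t$.

\begin{lemma}\label{mass}
Suppose that $N$ is large in terms of $\eps$. There is a constant $C'$, which may depend on the schedule, such that for all $t\ge s_0$ and all Borel sets $E\subseteq M$ and $E_i\subseteq M_i$ of diameter less than $c\beta^{-t}$,
\[
\gamma(E)\le C'\beta^{-(n-3\eps)t-k\,e(t)},\qquad \mu_i(E_i)\le C'\beta^{-(n-3\eps)t}.
\]
\end{lemma}

\begin{proof}
Let $f=\#\{j:t_j\le t\}$, so that $2f+e(t)=t-s_0+1$. Note that $|\mathcal C_0|\ge\frac12|\mathcal A||\mathcal A'|$, and that $\beta/N$ is bounded independently of $N$.

By Lemma \ref{separation}, all words with $P(\omega)\in E$ have the same digits up to position $t$. This determines the $f$ letters with $t_j\le t$. Each of these has probability
\[
|\mathcal C_0|^{-1}\le\beta^{-2n+3\eps}.
\]
For each of the $e(t)$ letters with $s_j\le t<t_j$, it determines $a_j+a_j'$. This confines $a_j'$ to a translate of $U\cap U'$, which contains at most $(2N+1)^{n-k}$ integer vectors of norm at most $N$. The probability of this event is therefore at most $\beta^{-n-k+3\eps}$. Multiplying these bounds gives the first estimate.

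Similarly, all words with $P_i(\omega)\in E_i$ have the same vectors $\pi_i\xi_r$ for $r\le t$. These again determine the first $f$ letters. For each of the next $e(t)$ letters they determine $\pi_i(a_j+a_j')$, so that $a_j$ is determined by $a_j'$. This event has probability at most $|\mathcal A'|/|\mathcal C_0|\le\beta^{-n+3\eps}$, and the second estimate follows.
\end{proof}

We will use two kinds of schedule.

\emph{The steady schedule.} Let $s_0\ge2J+10$ be a multiple of $5$. Let the $s_j$ enumerate the integers $t\ge s_0$ which are congruent to $0$, $1$ or $2$ modulo $5$, and let the $t_j$ enumerate the others. Then $s_j<t_j$ and
\[
s_j\ge s_0+\tfrac53j-\tfrac43,\qquad t_j\le s_0+\tfrac52j+3 .
\]
Hence $3s_j-2t_j\ge s_0-10\ge2J$, and this is a $(\frac32,J)$-schedule. The difference $e(t)-t/5$ is bounded in $t$.

\emph{The block schedules.} Let $s_0=2J+2$, and divide the integers $t\ge s_0$ into consecutive blocks. The block beginning at $\tau$ has length $2l$, where $l=\lfloor(\theta-1)\tau\rfloor-J$. Assign the first half of each block to the $s_j$ and the second half to the $t_j$. This is a $(\theta,J)$-schedule. Evaluating $e$ at the end of the first half of each block gives
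\[
\limsup_{t\to\infty}\frac{e(t)}t\ge\frac{\theta-1}\theta .
\]

\section{Solutions of dimension greater than $n$}

\begin{theorem}\label{main}
Assume \textbf{H1}. Let $k\ge1$, and suppose that $k(x)\ge k$ on a non-empty open set $O\subseteq M$. For every $\eps>0$, there is a Cantor set $\Gamma\subset O$ with the following properties.
\begin{enumerate}
\item Each coordinate projection is injective on $\Gamma$, and every probability measure on $\Gamma$ is the unique solution of \eqref{MK} for its marginals.
\item There are marginals with densities in $C_c^\infty(M_i)$ such that $\Gamma\subseteq\spt\tilde\gamma$ for every solution $\tilde\gamma$ of \eqref{MK}.
\item There is a probability measure $\gamma$ on $\Gamma$, with marginals $\mu_i$, such that for all Borel sets $E$ and $E_i$,
\[
\gamma(E)\le C(\diam E)^{n+k/5-\eps},\qquad \mu_i(E_i)\le C(\diam E_i)^{n-\eps}.
\]
In particular, every set of positive $\gamma$ measure has Hausdorff dimension at least $n+k/5-\eps$.
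\end{enumerate}
There is also a Cantor set with properties 1 and 2 whose upper box dimension is at least $n+k/3-\eps$.
\end{theorem}

\begin{proof}
Carry out the construction of Section 3, with $\eps/3$ in place of $\eps$ and with a $(\frac32,J)$-schedule. For the steady schedule, Lemma \ref{mass} gives property 3. For the block schedule, it gives the bound on the upper box dimension. We now prove properties 1 and 2 for any $(\frac32,J)$-schedule.

By Lemma \ref{separation}, each $P_i$ is a homeomorphism onto its image. We may therefore define continuous functions $u_i$, on the projections of $\Gamma$, by $u_i(P_i(\omega))=v_i(\omega)$. By \eqref{equality} and Proposition \ref{key}, we have $\sum_iu_i\ge b$ on the product of these projections, with equality exactly on $\Gamma$. Hence any probability measure on $\Gamma$ is optimal, and any other solution with the same marginals is concentrated on $\Gamma$. A measure on $\Gamma$ is determined by its first marginal, so property 1 follows.

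For property 2, let $w$ run over the finite words in the alphabet $\mathcal C_0$. Write $|w|$ for the length of $w$, and let $\omega_w=w\star\star\cdots\in\mathcal C^{\N}$. If $w'\ne w$, then $\omega_{w'}$ differs from $\omega_w$ at some index $j\le|w|$. Let $Q_i^w$ be the closed ball with center $P_i(\omega_w)$ and radius
\[
r_w=\rho\,\beta^{-2t_{|w|}},
\]
where $\rho>0$ is a small constant. Choose probability measures $\mu_i^w$ with smooth densities supported in $Q_i^w$. Let $\gamma^w$ be a solution for these marginals, and let $u_i^w$ be conjugate potentials on the balls $Q_i^w$.

Conjugacy implies that $u_i^w$ has oscillation $O(r_w)$, and that $\sum_iu_i^w=b$ at some point. By \eqref{equality}, we can add constants summing to zero so that
\[
u_i^w=v_i(\omega_w)+O(r_w)\quad\text{on }Q_i^w .
\]
Suppose that $w_1,w_2,w_3$ are not all equal. The first index $j$ at which the words $\omega_{w_i}$ disagree satisfies $j\le|w_i|$ for each $i$. All three radii are therefore at most $\rho\beta^{-2t_j}$. For $\rho$ small, Proposition \ref{key} yields
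\begin{equation}\label{strict}
\sum_iu_i^{w_i}(y_i)>b(y)\qquad\text{for all }y\in Q_1^{w_1}\times Q_2^{w_2}\times Q_3^{w_3}.
\end{equation}

For fixed $i$, the balls $Q_i^w$ are disjoint. Indeed, suppose that $y_1\in Q_1^w\cap Q_1^{w'}$ with $w\ne w'$. Choose $(y_2,y_3)\in Q_2^w\times Q_3^w$ attaining the maximum in the formula for $u_1^w(y_1)$. Then \eqref{strict} gives $u_1^{w'}(y_1)>u_1^w(y_1)$. The reverse inequality holds by symmetry, which is absurd. The same argument applies to $i=2,3$. The functions $u_i^w$ thus combine to give bounded potentials on $\bigcup_wQ_i^w$.

Choose weights $m_w>0$, summing to one and decaying so quickly that the series $\tilde\mu_i=\sum_wm_w\mu_i^w$ converge in every $C^l$ norm. The coupling $\sum_wm_w\gamma^w$ is concentrated where the dual inequality is an equality. By \eqref{strict}, every solution with marginals $\tilde\mu_i$ is concentrated on the union of the sets $Q_1^w\times Q_2^w\times Q_3^w$, and so gives mass $m_w>0$ to each of them. Every point of $\Gamma$ is a limit of these sets, and therefore belongs to the support of every solution.
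\end{proof}

\begin{corollary}\label{iff}
Assume \textbf{H1}. If $S+S^T$ has a negative eigenvalue at some point, then $\mathcal D(b)\ge n+\frac15$. If \textbf{H2} holds, then
\[
n+\tfrac15\lceil k_-/2\rceil\le\mathcal D(b)\le n+k_- ,
\]
and the following are equivalent:
\begin{enumerate}
\item $S+S^T$ is positive definite;
\item every solution of \eqref{MK} has $n$-rectifiable support;
\item every solution of \eqref{MK} whose marginals have $C_c^\infty$ densities has support of Hausdorff dimension at most $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems \ref{pass} and \ref{main}, using \eqref{kk} and the lower semicontinuity of $k_-$. When $k_-=0$, the lower bound $\mathcal D(b)\ge n$ follows by taking $\mu_1$ absolutely continuous.
\end{proof}

On the line, the characterization extends to any number of marginals. The sufficiency of the condition below is the classical monotone coupling theorem; see \cite{C}.

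\begin{corollary}\label{line}
Let $m\ge3$. Let $b$ be a $C^3$ function on a product of $m$ open intervals, with $b_{ij}\ne0$ everywhere for $i\ne j$. Then all solutions of the $m$-marginal problem, for all compactly supported marginals, have support of Hausdorff dimension at most $1$ if and only if
\[
b_{ij}b_{jl}b_{il}>0\qquad\text{for all distinct }i,j,l.
\]
\end{corollary}

\begin{proof}
If one of these products is negative, take Dirac masses for the other $m-3$ marginals and apply Theorem \ref{main}.

Suppose that all the products are positive. Replace $x_i$ by $-x_i$ for each $i\ge2$ with $b_{1i}<0$. Then $b_{ij}>0$ for all $i\ne j$. If $x$ and $y$ are not comparable in the coordinatewise order, we have $b(x\vee y)+b(x\wedge y)>b(x)+b(y)$. A monotone set is therefore totally ordered, and so lies on a Lipschitz curve.
\end{proof}

\section{An upper bound on the line}

In this section $n=1$. If $b_{12}b_{13}b_{23}<0$, Theorem \ref{pass} gives only $\mathcal D(b)\le2$, and this is attained by $b=-(x_1+x_2+x_3)^2$. We show that \textbf{H3} lowers the bound by one half. The counting argument at the end of the proof is the one used for sublevel sets by Carbery, Christ and Wright \cite{CCW}.

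\begin{theorem}\label{upper}
Assume \textbf{H1} and \textbf{H3}, and let $\Gamma\subset M$ be compact and monotone. For small $\eta$, the set $\Gamma$ can be covered by $C\eta^{-3/2}|\log\eta|^{1/2}$ balls of radius $\eta$. In particular, the support of every solution of \eqref{MK} has upper box dimension at most $\frac32$.
\end{theorem}

\begin{proof}
By compactness, we may work in a small neighborhood of a point. Since $b_{23}\ne0$, we can use $x_1$ and $\ell=(x_2,q)$, where $q=b_2(x)$, as $C^2$ coordinates. We let them range over the product of a short interval and a small disc. In these coordinates $b_1=\Phi(x_1,\ell)$, where $\Phi$ is $C^2$.

We first express \textbf{H3} in terms of $\Phi$. A direct computation shows that $b_{12}b_{13}\,\alpha$ differs from $db_1$ by a multiple of $dx_1$, and that $b_{12}b_{23}\,\alpha$ differs from $db_2$ by a multiple of $dx_2$. The second fact says that $\alpha$ has no $dx_1$ component in the new coordinates. The first then gives
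\[
b_{12}b_{13}\,\alpha=\Phi_{x_2}\,dx_2+\Phi_q\,dq .
\]
Thus \textbf{H3} says precisely that the matrix $D_\ell(\Phi,\Phi_{x_1})$ is invertible. For $x_1\ne x_1'$, the derivative of the map
\[
\ell\mapsto\Big(\Phi(x_1,\ell),\ \frac{\Phi(x_1,\ell)-\Phi(x_1',\ell)}{x_1-x_1'}\Big)
\]
is uniformly close to the value of this matrix at the center of the neighborhood. The map is therefore uniformly bi-Lipschitz, and
\begin{equation}\label{rect}
c\,|x_1-x_1'|\,|\ell-\ell'|\le|\Phi(x_1,\ell)-\Phi(x_1,\ell')|+|\Phi(x_1',\ell)-\Phi(x_1',\ell')| .
\end{equation}

Next, let $x,y\in\Gamma$. Exchanging their $i$-th coordinates and using Taylor's theorem gives
\[
(x_i-y_i)\big(b_i(x)-b_i(y)\big)\ge-L|x_i-y_i|^2
\]
for some constant $L$. Set $\tau_i=b_i+(L+1)x_i$. Since $x_i$ and $b_i+Lx_i$ never move in opposite directions on $\Gamma$, we obtain
\begin{equation}\label{minty}
|x_i-y_i|+|b_i(x)-b_i(y)|\le C|\tau_i(x)-\tau_i(y)| .
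\end{equation}
Let $\mathcal G$ be the set of pairs $(\lfloor\tau_1(x)/\eta\rfloor,\lfloor\tau_2(x)/\eta\rfloor)$ with $x\in\Gamma$. By \eqref{minty}, each pair determines $(x_1,\ell)$, and hence $x$, to within $C\eta$. It is therefore enough to bound $|\mathcal G|$.

Regard $\mathcal G$ as a bipartite graph, whose two vertex sets lie in intervals of length $C/\eta$. For each left vertex $a$, let $(x_a,p_a)$ be the value of $(x_1,b_1)$ at a point of $\Gamma$ giving rise to $a$. For each right vertex $e$, choose a value $\ell_e$ of $\ell$ in the same way. By \eqref{minty},
\[
|p_a-\Phi(x_a,\ell_e)|\le C\eta\qquad\text{for }(a,e)\in\mathcal G .
\]
Suppose that $|e-e'|\ge2$, so that $|\ell_e-\ell_{e'}|\ge c\eta|e-e'|$. If $a$ and $a'$ are both adjacent to $e$ and $e'$, then \eqref{rect} gives $|x_a-x_{a'}|\le C/|e-e'|$. We also have $|p_a-p_{a'}|\le C|x_a-x_{a'}|+C\eta$. Hence $\eta|a-a'|\le C/|e-e'|$.

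It follows that any two right vertices $e,e'$ have at most $C\eta^{-1}(1+|e-e'|)^{-1}$ common neighbors. By the Cauchy--Schwarz inequality,
\[
|\mathcal G|^2\le\frac C\eta\sum_a\deg(a)^2\le\frac C\eta\sum_{e,e'}\frac{1}{\eta(1+|e-e'|)}\le C\eta^{-3}|\log\eta| .\qedhere
\]
\end{proof}

\begin{corollary}\label{fractional}
Assume \textbf{H1} and \textbf{H3}, and suppose that $b_{12}b_{13}b_{23}<0$. Then
\[
\tfrac65\le\mathcal D(b)\le\tfrac32 .
\]
The supremum of the upper box dimensions of supports of solutions lies in $[\frac43,\frac32]$.
\end{corollary}

\begin{proof}
This is immediate from Theorems \ref{main} and \ref{upper}.
\end{proof}

For monotone sets, the exponent in Theorem \ref{upper} is sharp.

\begin{proposition}\label{monotone}
Let $n=1$, assume \textbf{H1}, and suppose that $b_{12}b_{13}b_{23}<0$. For every $\eps>0$, there is a compact monotone set of upper box dimension at least $\frac32-\eps$.
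\end{proposition}

\begin{proof}
Use the construction of Section 3 with the block schedule for $\theta=2$. Lemma \ref{mass} gives the bound on the dimension.

To check monotonicity, let $x=P(\omega)$ and $y=P(\omega')$, where the words first differ in the $j$-th letter. Let $\delta=\beta^{-s_j}$, and let $z$ be as in Lemma \ref{taylor} at step $s_j$. Set $\Delta=x-y$. By \eqref{pos}, $\Delta=O(\delta)$ and $H(z)\Delta=O(\delta^2)$. Exchanging the $i$-th coordinates of $x$ and $y$ therefore lowers $b(x)+b(y)$ by
\[
\Delta_i\sum_{l\ne i}b_{il}(z)\Delta_l+O(|\Delta_i|\delta^2)=H_{ii}(z)\Delta_i^2+O(|\Delta_i|\delta^2).
\]
Here $H_{ii}\ge c$, because $H$ is positive semi-definite with non-zero off-diagonal entries. By Lemma \ref{separation}, $|\Delta_i|\ge c\beta^{-t_j}\ge c\beta^J\delta^2$. The expression is thus positive for large $J$. With three marginals, these are the only exchanges to consider.
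\end{proof}

\begin{remark}
Two questions remain open. The first is the exact value of $\mathcal D(b)$ in Corollary \ref{fractional}. Proposition \ref{monotone} shows that improving the bound on the box dimension would require more than monotonicity.

The second concerns absolutely continuous marginals. For these, Theorem \ref{main} bounds from below the dimension of the support, and not the dimension of the measure. Under \textbf{H1} and \textbf{H3}, we do not know whether a solution with three absolutely continuous marginals must be concentrated on a set of dimension one.
\end{remark}

\section{Examples and applications}

\subsection{The contact condition and hedonic surpluses}

Let $n=1$ and $b=-x_1^2x_2-x_1x_3-x_2x_3$ on $(0,1)^3$. All three mixed derivatives are negative, and
\[
\alpha=-dx_1-dx_2-\frac{dx_3}{2x_1}
\]
is a contact form. Corollary \ref{fractional} therefore applies. On any relatively compact box, it also applies to all small $C^3$ perturbations of $b$.

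The non-hedonic example in \cite[Section 5.3]{PH} is detected by the asymmetry of $S$, which gives no information when $n=1$. The form $\alpha\wedge d\alpha$ is an obstruction of one order higher. Indeed, suppose that $b$ or $-b$ is of the form \eqref{hp}, with $Z\subseteq\R$ and a unique, non-degenerate maximizer $\bar z(x)$. By \eqref{hedonic} below, $\alpha$ is a multiple of $d\bar z$, and so $\alpha\wedge d\alpha=0$.

\subsection{Matching with one more contract characteristic}

Consider a surplus of the form \eqref{hp}, where now $Z$ is an open subset of a Euclidean space of any dimension and the $f_i$ are $C^3$. Assume that the supremum is attained at a unique point $\bar z(x)$, which depends continuously on $x$. Assume also that $\Sigma=-\sum_iD^2_{zz}f_i$ is positive definite at this point. Set $G_i=\Sigma^{-1/2}D^2_{zx_i}f_i$. By the implicit function theorem $b$ is $C^3$, and
\begin{equation}\label{hedonic}
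D_{x_i}\bar z=\Sigma^{-1/2}G_i,\qquad B_{ij}=G_i^TG_j\quad(i\ne j).
\end{equation}
If $\gamma$ solves \eqref{MK}, then $\nu=\bar z_\#\gamma$ is the distribution of the contracts signed in the corresponding equilibrium \cite{CE}.

When $\dim Z=n$ and \textbf{H1} holds, \eqref{hedonic} gives $S=G_2^TG_2>0$. In this setting, under twist conditions and with $\mu_1$ absolutely continuous, $\nu$ is absolutely continuous \cite{PH}. For larger $Z$, the distribution of contracts can behave quite differently.

\begin{corollary}\label{contracts}
In the above setting, assume \textbf{H1}, and suppose that $S+S^T$ has a negative eigenvalue at some point. For every $\eps>0$, there are marginals for which \eqref{MK} has a unique solution, this solution is a graph over each variable, and $\nu$ gives no mass to sets of Hausdorff dimension less than $n+\frac15-\eps$. If instead \textbf{H1} and \textbf{H3} hold, then $\spt\nu$ has dimension at most $\frac32$ for all marginals and all solutions.
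\end{corollary}

\begin{proof}
The last assertion follows from Theorem \ref{upper}, since $\bar z$ is locally Lipschitz. For the first, it suffices to show that $\bar z$ is bi-Lipschitz on the set $\Gamma$ of Theorem \ref{main} when $J$ is large. By the first part of Lemma \ref{separation}, this holds if $D\bar z(x^*)$ is injective on $\ker H(x^*)$.

Suppose that $Hy=0$ and $\sum_iG_iy_i=0$. Then, for each $i$,
\[
0=y_i^T(Hy)_i=y_i^TH_{ii}y_i-(G_iy_i)^T\sum_{j\ne i}G_jy_j=y_i^TH_{ii}y_i+\|G_iy_i\|^2 .
\]
Hence $G_iy_i=0$. Each $G_i$ is injective by \textbf{H1}, and so $y=0$.
\end{proof}

A single extra contract characteristic is enough. Let $n=1$, let $Z$ be the plane $\{z\in\R^3:z_1+z_2+z_3=0\}$, and let
\[
f_1=x_1z_1+x_1^2z_2-\tfrac12z_1^2,\qquad f_i=x_iz_i-\tfrac12z_i^2\quad(i=2,3).
\]
Then $\bar z(x)$ is the orthogonal projection of $(x_1,x_2+x_1^2,x_3)$ onto $Z$, and
\[
b_{12}=-\frac{1-4x_1}3,\qquad b_{13}=-\frac{1+2x_1}3,\qquad b_{23}=-\frac13 .
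\]
On $M_1=(-\frac12,\frac14)$ these are all negative. Condition \textbf{H3} holds, because they depend only on $x_1$ and the ratio $b_{13}/b_{12}$ has non-vanishing derivative. In this market the contracts signed in equilibrium never fill a set of positive area, but their dimension can exceed any number less than $\frac65$.

\subsection{The pairwise squared distance on hyperbolic space}

The surplus of Gangbo and \'Swi\c{e}ch has two natural extensions to a Hadamard manifold, both discussed in \cite[Section 5.1]{PH}. The first is \eqref{hp} with $f_i=-d^2(x_i,z)$, and its solutions are always $n$-rectifiable. The second is
\begin{equation}\label{pair}
b=-\tfrac12\sum_{i<j}d^2(x_i,x_j).
\end{equation}

\begin{corollary}
On hyperbolic space of dimension $n\ge2$, the three marginal surplus \eqref{pair} satisfies $\mathcal D(b)\ge n+\frac15$.
\end{corollary}

\begin{proof}
The squared distance is smooth with invertible mixed Hessian, so \textbf{H1} holds. Use normal coordinates centered at $x_2$ for all three variables, and write $x_1=\exp v$ and $x_3=\exp w$. Then $B_{12}=B_{23}=I$, and so $S=B_{13}^{-1}$. It is therefore enough to find a vector $\xi$ with $\xi^TB_{13}\xi<0$.

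Let $e_1,e_2$ be orthonormal, and let $\phi$ denote the angle between $v$ and $w$. By the hyperbolic law of cosines, near $v=Re_1$ and $w=Re_2$ we have
\[
d(x_1,x_3)=\|v\|+\|w\|+\log\frac{1-\cos\phi}2+O(e^{-R}),
\]
and the error estimate also holds for the first two derivatives. Take $\xi=e_1+e_2$. The derivatives of $d$ in the direction $\xi$, with respect to $v$ and with respect to $w$, are both $1+O(R^{-1})$. The mixed second derivative is $O(R^{-2})$, while $d=O(R)$. Hence $\xi^TB_{13}\xi=-1+O(R^{-1})$, which is negative for large $R$. Corollary \ref{iff} completes the proof.
\end{proof}

\end{document}
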